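# A Short Proof of Length and Compositional Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja and Mansouri (2024) showed that risk minimization over limited capacity deep sets, transformers, state space models and recurrent networks yields predictors that are exact on longer sequences and on unseen token combinations. We give short, self-contained proofs of all six of their guarantees for these architectures, under weaker assumptions. The original proofs first identify the learned representation and then deduce generalization. We bypass that step. Inverting the output layer gives a map from true to learned hidden states, and the shortest training sequences force this map to respect the state update. For recurrent networks, the hardest case, one application of the identity theorem replaces the whole analysis of the sigmoid. Linear and permutation identification follow as short corollaries.

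## 1. Introduction

A sequence model is trained on inputs of bounded length, which cover only some combinations of tokens. When is it nevertheless correct on every input? Ahuja and Mansouri (2024), henceforth AM, answer this question for four architectures. Their main result is that if the labels come from a limited capacity class and the training distribution is diverse enough, then every risk minimizer in the class achieves length and compositional generalization. It consists of six theorems in their Section 4.

We prove all six by one method. Equality of two outputs is rewritten as a relation between two hidden states. Sequences of length at most three show that the relation survives the way the architecture absorbs tokens, so it holds at every length. The simplifications are as follows.

- **Recurrent networks.** AM recover the weights up to a permutation. This takes a comparison of zero patterns, high-order mixed derivatives, a lemma on derivatives of the sigmoid, a scalar functional equation, and a separate argument for the recurrence matrix. Our proof needs none of these and works for every injective analytic activation.
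- **State space models.** One matrix identity replaces the rank argument on stacked inputs, and the rank assumption disappears.
- **Deep sets and transformers.** With a perceptron output layer, we read the result off a single length, without differentiating or integrating. With an invertible output layer, additivity suffices and linearity need not be proved.

The only analytic tool is the identity theorem, a form of which AM also use.

Section 2 reviews earlier work and Section 3 fixes the framework. Section 4 contains the six proofs. Section 5 treats general hypothesis classes, and Section 6 discusses limitations. The appendix examines a support condition of AM that needs care.

## 2. Related Works

**Length generalization.** The closest work is AM, and we know of no other proof of their guarantees. The framework and the statements are theirs. So are the comparison maps $a$, $C$ and $U$ below, and the functional equations in Theorems 2 and 4. Our proof of Theorem 3 is close to an argument they give for positional encodings. The principal new step is the proof of Theorem 6.

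In other settings, Cohen-Karlik et al. (2022) obtain extrapolation for linear recurrences with a memoryless teacher from the Cayley–Hamilton theorem. Huang et al. (2024) and Chen et al. (2025) study transformer-related classes over discrete alphabets, in the tradition of Gold (1967). Wehenkel et al. (2026) use Cauchy's equation to pass from sets of size two to larger sets in amortized inference.

**Compositional generalization.** Generalization to the product of the marginal supports was studied by Dong and Ma (2022) and Wiedemer et al. (2023). We use the version adopted by AM.

**Identifiability.** Albertini and Sontag (1993) recover the weights of recurrent networks from their input-output behavior. Godfrey et al. (2022) show that the linear symmetries of the sigmoid are permutations, a fact we reprove in Corollary 1. It is standard in systems theory that a map respecting state updates and readouts makes two systems equivalent; see Gonon et al. (2020). Analytic continuation is also a familiar tool in identifiability, used recently by Balsells-Rodas et al. (2026). We apply it to the update relation itself, jointly in the state and the token.

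## 3. Length and Compositional Generalization: Definitions and Framework

Random tokens $X_1,X_2,\dots$ take values in a set $D\subseteq\mathbb R^n$. AM take $D=[0,1]^n$ for deep sets and transformers, and $D=\mathbb R^n$ for recurrent models. The support of a random variable is the smallest closed set that contains it with probability one. Supports of tokens are taken relative to $D$.

The label of $x_{\le t}=(x_1,\dots,x_t)$ is $f(x_{\le t})\in\mathbb R^m$. We always assume realizability, $f\in\mathcal H$. A *minimizer* is any $h\in\mathcal H$ that minimizes

$$R(h;T)=\sum_{t=1}^T \mathbb E\,\ell\big(h(X_{\le t}),f(X_{\le t})\big),$$

where $\ell$ is the Euclidean distance or its square.

**Definition 1.** A model achieves *length generalization* if it has zero error on $X_{\le t}$ for every $t$. It achieves *compositional generalization* if it has zero error on $\prod_{j\le t}\mathsf{supp}(X_j)$ for every $t\le T$.

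Each theorem in Section 4 concludes that

$$h=f\quad\text{on } D^t\text{ for every }t\ge1, \tag{1}$$

which implies both properties.

## 4. Structured Hypothesis Classes

The training data enter only through the following standard observation.

**Lemma 1.**

(i) Every minimizer satisfies $h(X_{\le t})=f(X_{\le t})$ almost surely for each $t\le T$.

(ii) If $p,q$ are continuous and $p(Z)=q(Z)$ almost surely, then $p=q$ on $\mathsf{supp}(Z)$.

*Proof.* (i) We have $R(h;T)\le R(f;T)=0$, and the losses are nonnegative. (ii) The set $\{p=q\}$ is closed and has probability one. ∎

Throughout, $h$ is a minimizer. The activation $\sigma$ is common to the class and acts coordinatewise. All embeddings are continuous, as in the proofs of AM.

### 4.1 Deep sets

**Assumption 1.** Models have the form $\sigma\big(A\sum_{j\le t}\psi(x_j)\big)$, where $A$ is a matrix and $\sigma$ is injective.

**Theorem 1.** Under Assumption 1, if $\mathsf{supp}(X_1)=D$ and $T\ge1$, then (1) holds.

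*Proof.* Let $(B,\phi)$ be the parameters of $f$ and $(A,\psi)$ those of $h$. Length one gives $A\psi(X_1)=B\phi(X_1)$ almost surely, so $A\psi=B\phi$ on $D$ by Lemma 1. Sum over the tokens and apply $\sigma$. ∎

The next class has a nonlinear output layer. It includes the $C^1$-diffeomorphisms considered by AM.

**Assumption 2.** Models have the form $\omega\big(\sum_{j\le t}\psi(x_j)\big)$, where $\omega$ is a homeomorphism from $\mathbb R^m$ onto a fixed output space.

Let $(\rho,\phi)$ be the parameters of $f$ and $(\omega,\psi)$ those of $h$. Put $a=\omega^{-1}\circ\rho$.

**Theorem 2.** Under Assumption 2, if $\mathsf{supp}(X_1)=D$, $\mathsf{supp}(\phi(X_1),\phi(X_2))=\mathbb R^{2m}$ and $T\ge2$, then (1) holds.

*Proof.* Length one and Lemma 1 give $\psi=a\circ\phi$ on $D$. Length two then says that

$$a(u)+a(v)=a(u+v)$$

almost surely at $(u,v)=(\phi(X_1),\phi(X_2))$. By Lemma 1 this holds for all $u,v$. Therefore $\sum_j\psi(x_j)=a\big(\sum_j\phi(x_j)\big)$ for every sequence. Apply $\omega$. ∎

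**Linear identification.** In Theorem 1, $\psi$ is a linear image of $\phi$ whenever $A$ has a left inverse. In Theorem 2, the additive map $a$ commutes with rational scalars, and by continuity with real ones. So $\psi=a\circ\phi$ with $a$ linear and invertible.

### 4.2 Transformers

Here $\psi(x,y)$ is the contribution of the key token $y$ to the query token $x$.

**Assumption 3.** Models have the form $\sigma\big(\frac1tA\sum_{j\le t}\psi(x_t,x_j)\big)$, where $A$ is a matrix and $\sigma$ is injective.

**Theorem 3.** Under Assumption 3, if $\mathsf{supp}(X_1,X_2)=D^2$ and $T\ge2$, then (1) holds.

*Proof.* With parameters named as in Theorem 1, put $\delta=A\psi-B\phi$. Length two and Lemma 1 give $\delta(x,y)+\delta(x,x)=0$ on $D^2$. Taking $y=x$ shows that $\delta(x,x)=0$, and hence $\delta=0$. Average over the keys and apply $\sigma$. ∎

**Assumption 4.** Models have the form $\omega\big(\frac1{t-1}\sum_{j<t}\psi(x_t,x_j)\big)$, where $\omega$ is as in Assumption 2 and $\omega(0)=0$. The empty average is $0$.

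We define $\rho$, $\phi$ and $a$ as before.

**Theorem 4.** Under Assumption 4, if $\mathsf{supp}(X_1,X_2)=D^2$, $\mathsf{supp}(\phi(X_3,X_1),\phi(X_3,X_2))=\mathbb R^{2m}$ and $T\ge3$, then (1) holds.

*Proof.* At length one, every model outputs $0$. Length two and Lemma 1 give $\psi=a\circ\phi$ on $D^2$. Length three and Lemma 1 then give

$$a(u)+a(v)=2a\Big(\frac{u+v}2\Big)\qquad\text{for all }u,v\in\mathbb R^m.$$

The right side is unchanged when $(u,v)$ is replaced by $(u+v,0)$, and $a(0)=0$. Hence $a$ is additive.

If $\bar u$ is the average of $u_1,\dots,u_k$, additivity gives $k\,a(\bar u)=a(k\bar u)=\sum_j a(u_j)$. So $a$ commutes with averages, and it sends the average computed by $f$ to the one computed by $h$. Apply $\omega$. ∎

Linear identification follows exactly as for deep sets. Appendix A compares the support conditions of Theorems 2 and 4 with those printed in AM.

### 4.3 State space models

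For the two recurrent architectures, $D=\mathbb R^n$ and $m=n$. Plain letters denote the matrices and states of $f$, and tildes denote those of $h$.

**Assumption 5.** Models compute $s_0=0$ and $s_t=\Lambda s_{t-1}+Bx_t$, and output $\omega(s_t)$. The matrices are $n\times n$, $B$ is invertible, and $\omega$ is continuous and injective.

**Theorem 5.** Under Assumption 5, if $\mathsf{supp}(X_1)=\mathbb R^n$ and $T\ge2$, then (1) holds.

*Proof.* Let $\rho$ and $\omega$ be the readouts of $f$ and $h$, and put $C=\tilde BB^{-1}$. Length one and Lemma 1 give $\rho(Bx)=\omega(\tilde Bx)$ for all $x$, that is, $\rho=\omega\circ C$. So the outputs at time $t$ agree exactly when $\tilde s_t=Cs_t$. At $t=2$ this reads

$$\tilde\Lambda CBX_1+CBX_2=C\Lambda BX_1+CBX_2\quad\text{almost surely}.$$

Cancel the last terms. Lemma 1 and the invertibility of $B$ give $\tilde\Lambda C=C\Lambda$. Thus

$$\tilde\Lambda Cs+\tilde Bx=C(\Lambda s+Bx)\qquad\text{for all }s,x.$$

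Induction from $s_0=\tilde s_0=0$ gives $\tilde s_t=Cs_t$ on every sequence. ∎

The last relation is linear identification. We did not use AM's rank condition, their regular closedness condition, or the invertibility of $\Lambda$.

### 4.4 Vanilla recurrent neural networks

**Assumption 6.** Models compute $s_0=0$ and $s_t=\sigma(\Lambda s_{t-1}+Bx_t)$, and output $\sigma(As_t)$. The matrices are $n\times n$, $A$ and $B$ are invertible, and $\sigma:\mathbb R\to\mathbb R$ is injective and real analytic.

AM take $\sigma$ to be the sigmoid and $\Lambda$ to be invertible. They also require the training supports to be nonempty and equal to the closures of their interiors. These conditions imply the hypotheses below.

We use the identity theorem: *two real analytic maps on $\mathbb R^d$ that agree on a nonempty open set agree everywhere* (see Krantz and Parks, 2002).

**Theorem 6.** Under Assumption 6, if $\mathsf{supp}(X_1,X_2)$ has nonempty interior and $T\ge2$, then (1) holds.

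*Proof.* Put $U=\tilde A^{-1}A$. Since $\sigma$ is injective, the outputs at time $t$ agree exactly when $\tilde s_t=Us_t$. This relation therefore holds almost surely at $t=1$ and $t=2$. Substituting the first instance into the second shows that

$$\sigma(\tilde\Lambda Us+\tilde Bx)=U\sigma(\Lambda s+Bx) \tag{2}$$

almost surely at $(s,x)=(\sigma(BX_1),X_2)$.

By Lemma 1, (2) holds on the image of $\mathsf{supp}(X_1,X_2)$ under the map $(x_1,x_2)\mapsto(\sigma(Bx_1),x_2)$. This map is open, because $B$ is invertible and $\sigma$ is continuous and strictly monotone. So (2) holds on a nonempty open set. Both sides are real analytic in $(s,x)$, so (2) holds on all of $\mathbb R^{2n}$.

Equation (2) says that $\tilde s_{t-1}=Us_{t-1}$ implies $\tilde s_t=Us_t$, whatever the next token is. Induction from $s_0=\tilde s_0=0$ completes the proof. ∎

The proof never determines $U$. AM's permutation identification can be read off afterwards.

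**Corollary 1.** If $\sigma$ is the sigmoid, then $U$ is a permutation matrix.

*Proof.* Setting $s=0$ in (2) gives $\sigma(\tilde Bx)=U\sigma(Bx)$ for all $x$. Both $\sigma(Bx)$ and $\sigma(\tilde Bx)$ range over all of $(0,1)^n$. Thus the invertible linear map $U$ carries the open unit cube onto itself, and hence also the closed cube. It fixes the vertex $0$, so it permutes the neighboring vertices $e_1,\dots,e_n$. ∎

## 5. General Hypothesis Classes

AM also prove two length generalization results without architectural structure. Both follow from the elimination argument they use for finite classes, which goes back to Gold (1967). We include it for completeness and claim no novelty. Write $r(g,t)=\mathbb E\|g(X_{\le t})-f(X_{\le t})\|$.

**Theorem 7.** Let $\mathcal G$ be a finite set of models and let $\epsilon\ge0$. There is a finite $T_0$ such that every $g\in\mathcal G$ with $r(g,t)\le\epsilon$ for all $t\le T_0$ has $r(g,t)\le\epsilon$ for all $t$.

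*Proof.* For each $g$ that exceeds $\epsilon$ at some length, choose one such length. Let $T_0$ be the largest length chosen, or $1$ if there is none. ∎

For a finite class, take $\mathcal G=\mathcal H$ and $\epsilon=0$, and apply Lemma 1(i).

For a class that is $L$-Lipschitz in its parameters, uniformly over all sequences, take the models $\mathcal G$ given by a finite $\eta$-cover of the parameters, with $\eta\le\epsilon/L$. The model nearest to the true parameter has error at most $\epsilon$ at all lengths. So the learner that demands error at most $\epsilon$ at each training length has a solution in $\mathcal G$. Once $T\ge T_0$, all of its solutions keep that error at every length.

## 6. Discussion and limitations

The proofs show what limited capacity provides: the output reveals the relevant part of the hidden state. One update or pooling step can then be checked from labels alone, and every later step repeats it. For recurrent networks, analyticity extends the check from any open set of inputs to all states and tokens.

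Like AM, we assume realizability and exact minimization of the population risk. The arguments give no rates for approximate minimizers and do not cover softmax attention. We have not revisited AM's extensions to chain-of-thought supervision, positional encodings or discrete tokens.

## Appendix

### A. The support conditions in Theorems 2 and 4

**The token space.** AM state these two results on $[0,1]^n$, and their proofs use continuity of the models. A continuous $\phi$ on a compact domain is bounded, so its values cannot have support $\mathbb R^{2m}$. Read this way, their statements hold only vacuously.

We therefore allow any $D$, which includes the closed cube and also gives cases with content. For example, take independent uniform tokens on $D=(0,1)^m$. The coordinatewise logit satisfies the hypotheses of Theorem 2, and $\phi(x,y)=\operatorname{logit}(y)$ satisfies those of Theorem 4.

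**The query position.** AM print their transformer condition with $X_1$ as the shared query. Their proof uses $X_3$, which is the query of a causal model at length three, and we follow the proof. The two versions coincide for exchangeable tokens. On the closed cube with continuous $\phi$, neither can hold.

**Discontinuous embeddings.** One could instead keep the closed cube and drop continuity. Then (1) can fail, because changing $\psi$ at a point of probability zero produces another minimizer. The same proofs give the almost-everywhere conclusion.

**Proposition 1.** Let $D=[0,1]^n$ and allow Borel embeddings. In Theorem 2, suppose also that the law of each $X_j$ has the same null sets as Lebesgue measure on $D$. In Theorem 4, suppose the same of each $(X_i,X_j)$, $i\ne j$, on $D^2$. Then at every length, $h=f$ almost surely and Lebesgue almost everywhere.

*Proof.* The first step of each proof gives $\psi=a\circ\phi$ outside a Lebesgue null set $N$. Under both the data distribution and Lebesgue measure, almost every sequence has no token in $N$ (for Theorem 2) or no query-key pair in $N$ (for Theorem 4). The remaining steps use only the continuity of $a$. ∎

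### B. Observing only the final label

AM's proof for deep sets with a perceptron output uses only the label at length $T$. It relies on $C^1$ embeddings on $D=[0,1]^n$, and on $S=\mathsf{supp}(X_{\le T})$ being the closure of its interior. This variant also has a short proof.

Put $\delta=A\psi-B\phi$. By Lemma 1, $\sum_j\delta(x_j)=0$ on $S$. Differentiating in $x_1$ shows that the Jacobian of $\delta$ vanishes on the projection of the interior of $S$ to the first token. That projection is dense in $\mathsf{supp}(X_1)=D$, so the Jacobian vanishes everywhere by continuity. Hence $\delta$ is a constant $c$ with $Tc=0$. Thus $\delta=0$, and (1) follows as in Theorem 1.
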